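# Fill in the Blanks: Relabeling Simplifies the Consistency Proof for Permutation Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation self-consistency ranks a list by giving shuffled copies of it to a language model and returning the Kemeny ranking of the outputs. Tang et al. (2024) show that it converges to the true ranking if each output orders a random subset of the items correctly and the rest at random. We give a simpler proof. Erase the correctly ordered items from an output, leaving blanks. The resulting object has the same distribution from the viewpoint of every candidate ranking, but only the true ranking always sees the blanks filled in the best way. One inequality and the law of large numbers then give almost-sure convergence, without pairwise error rates, a tail bound, or a majority argument. The same proof covers Borda count and reciprocal rank fusion.

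## 1 Introduction

The ranking that a large language model (LLM) returns can depend on where each item sits in the prompt, and the middle of a long prompt is often used poorly (Liu et al., 2023). Tang et al. (2024) counter this with *permutation self-consistency* (PSC), which queries the model on many shuffles and aggregates the answers. To see why this should work, take a toy model:

> *Given three passages, the model puts the first and the last in the correct relative order and leaves the middle one where it is.*

Name the passages 1, 2, 3 from best to worst. After shuffling, each is equally likely to be stuck in the middle, so the output is one of the three in Table 1. Now consider a rival ranking that puts passage 2 above passage 1. To measure its distance to an output, we exchange the names 1 and 2 and count inversions. The renamed outputs again have 1, 2, and 3 in the middle once each, but their outer entries are no longer always sorted. The rival is therefore farther from the outputs than the truth is.

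| Template | Output | Inversions | Renamed output | Inversions |
|:-:|:-:|:-:|:-:|:-:|
| □ 1 □ | 2 1 3 | 1 | 1 2 3 | 0 |
| □ 2 □ | 1 2 3 | 0 | 2 1 3 | 1 |
| □ 3 □ | 1 3 2 | 1 | 2 3 1 | 2 |

*Table 1: The outputs and the renamed outputs fill the same three templates, but the last renamed output fills its template out of order.*

In this paper, we show that this observation proves the general theorem. The original proof works pair by pair. It asserts that each pair is misordered with probability below one half, applies Hoeffding's inequality and a union bound, and passes from pairwise majorities to the Kemeny ranking. The first step is true, but it needs an argument of its own. For instance, a uniformly random list of three items with 1 before 2 misorders the pair $\{2,3\}$ with probability $2/3$, so different choices of the correct subset have to be balanced against each other. Comparing whole lists removes both this step and the majority step.

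We contribute **(1)** a short, complete proof of the two propositions of Tang et al. (2024), with almost-sure convergence in place of convergence in probability; and **(2)** extensions, by the same argument, to nonuniform positional errors and to other aggregators.

## 2 Our Approach

### 2.1 Preliminaries

**Notation.** There are $n\ge2$ items. A *ranking* is a permutation $\rho$ that gives item $a$ the rank $\rho(a)$. We name each item by its true rank, so that the true ranking $\sigma$ is the identity. We write a noisy ranking as a *list* $w=(w(1),\dots,w(n))$ of the items, best first, and set

$$\operatorname{inv}(w):=\#\{(p,p') : p<p',\ w(p)>w(p')\}.$$

Let $\rho w$ be the list obtained by replacing each entry $a$ with $\rho(a)$. Its inversions are the pairs on which $w$ and $\rho$ disagree, so $\operatorname{inv}(\rho w)$ is their Kendall tau distance.

**Aggregation.** A *Kemeny–Young ranking* (Kemeny, 1959) of the lists $w_1,\dots,w_m$ is any

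$$\bar\sigma_m\in\operatorname*{argmin}_{\rho}\ \frac1m\sum_{k=1}^m\operatorname{inv}(\rho w_k).\tag{1}$$

PSC makes $m$ independent calls to the LLM, each on a uniformly random input list, and returns $\bar\sigma_m$ for the resulting output lists.

### 2.2 Noisy Rankings as Templates

A set $S$ of items is *concordant* in $w$ if its members appear in $w$ in their true order, that is, increasingly. Erasing them leaves a *template* $T$: a list with $|S|$ blanks.

A *filling* of $T$ puts the missing items into the blanks in any order, and $\operatorname{fill}(T)$ denotes the increasing filling. Concordance thus says exactly that $w=\operatorname{fill}(T)$. We write $\rho T$ for the template with the same blanks and with each visible entry $a$ replaced by $\rho(a)$.

Tang et al. assume that the concordant subset is uniformly random and that the other items are randomly permuted. We use only the symmetry that this provides.

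**Definition 2.1.** A random template $T$ is *uniform* if $\rho T$ has the same distribution as $T$ for every $\rho$. It is *informative* if it has at least two blanks with positive probability.

Any two templates with the same blanks are relabelings of each other. Uniformity therefore means that, given the positions of the blanks, $S$ is a uniformly random subset of that size and the other items are in uniformly random order. The number and positions of the blanks may have any distribution.

In particular, draw $S$ uniformly from the nonempty subsets, and then draw $w$ uniformly from the $n!/|S|!$ lists in which $S$ is concordant. The probability of a template depends only on its number of blanks, so $T$ is uniform, and it is clearly informative. The same holds if $S$ is a uniformly random pair, or a uniformly random subset of any fixed size $s\ge2$.

### 2.3 Theoretical Guarantees

The two propositions are numbered as in Tang et al. (2024). The first is the main theorem.

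**Proposition 2.1.** *Let $T$ be uniform and informative, and let $w_1,w_2,\dots$ be i.i.d. copies of $w=\operatorname{fill}(T)$. Almost surely, $\sigma$ is the unique Kemeny–Young ranking for all large $m$. In particular, $\mathbb P(\bar\sigma_m=\sigma)\to1$, however ties are broken.*

*Proof sketch.* The list $\rho w$ is a filling of $\rho T$, and the increasing filling has the fewest inversions. So, for $\rho\neq\sigma$,

$$\mathbb E\operatorname{inv}(\rho w)>\mathbb E\operatorname{inv}(\operatorname{fill}(\rho T))=\mathbb E\operatorname{inv}(w).$$

The averages in (1) converge to their expectations. ∎

The second proposition adds the shuffling stage. Let $\pi$ be the input list, so that $\pi(j)$ is the item at prompt position $j$.

**Proposition 2.2.** *Suppose that on input $\pi$ the LLM returns $\operatorname{fill}(T_\pi)$, where either*

*(a) $T_\pi$ is uniform and informative for every fixed $\pi$; or*

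*(b) $T_\pi=\pi Q$ for an informative random template $Q$, independent of $\pi$ and otherwise arbitrary.*

*Then, almost surely, PSC returns $\sigma$ for all large $m$.*

*Proof sketch.* In both cases a uniformly random $\pi$ makes $T_\pi$ uniform, so Proposition 2.1 applies. ∎

Case (a) is the hypothesis that Tang et al. state. Case (b) covers their informal remark that the concordant pair may be nonrandom. There, the entries of $Q$ are prompt positions: the model correctly sorts the items at some positions, possibly always the same two, and places the others by any rule based on position. Our toy model has $Q=(\square,2,\square)$.

Appendix A proves both propositions completely.

## 3 Sensitivity Analyses

We now vary the hypotheses and the aggregator. The proofs in Appendix A do not depend on this section.

### 3.1 Noise Assumptions

**Size of the concordant subset.** If a uniform template never has two blanks, then $w$ is a uniformly random list whatever the truth is, and no estimator is consistent. Informativeness is thus necessary. Tang et al. ask for a correctly ordered pair in every observation, which implies it.

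**Placement of the other items.** It is not enough for the other items to be in random order among themselves if their placement may depend arbitrarily on $S$. Let the lists $(3,1,2)$, $(2,3,1)$, $(1,3,2)$ be equally likely, with concordant subsets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$. Here $S$ is a uniformly random pair. Yet the three lists have total distance 5 from the truth and only 3 from the order $(3,1,2)$, so consistency fails.

**Exact ranks.** Tang et al. define concordance by relative order, and we have followed them. One could instead keep the items of $S$ at their exact true positions and shuffle the rest. These templates need not be uniform, but the conclusion still holds (Appendix B.1).

### 3.2 Other Rank Aggregators

Let $g$ be strictly decreasing, and sort the items in decreasing order of the score $s(a):=\sum_{k} g(w_k^{-1}(a))$. The choice $g(p)=n-p$ is Borda count, and $g(p)=1/(60+p)$ is reciprocal rank fusion (Cormack et al., 2009). Tang et al. compare with both empirically.

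Every such rule is consistent under the hypotheses of either proposition. Put $c(w):=\sum_p g(p)\,w(p)$. Swapping entries $x>y$ at positions $p<p'$ lowers $c$ by $(g(p)-g(p'))(x-y)>0$. A strict decrease under such swaps is the only property of $\operatorname{inv}$ used in Appendix A. Hence, almost surely, $\sigma$ is eventually the unique minimizer of

$$\sum_{k=1}^m c(\rho w_k)=\sum_{a=1}^n\rho(a)\,s(a).$$

The right side is minimized by giving smaller ranks to larger scores, so the rule eventually returns $\sigma$.

## 4 Related Work and Future Directions

The closest work is Tang et al. (2024), to whom the method and the consistency theorem are due. Their proof takes the usual route through pairwise majorities. Caragiannis et al. (2016) study this route for a family of rules that includes Kemeny's, with sample bounds under Mallows noise. Korba et al. (2017) identify the Kemeny median and prove exponential convergence when the pairwise probabilities are transitive and bounded away from one half; see also Clémençon et al. (2017). To apply those general results here, one must first prove the pairwise bound, and replacing Hoeffding's inequality by the law of large numbers does not remove that task. Appendix B.2 carries it out for comparison.

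Recent analyses of shuffling treat LLM judges. Huang et al. (2026) assume that each run selects the best candidate with probability above one half and apply Hoeffding's inequality. Li and Ding (2026) use exchangeability and the law of large numbers to show that averaged ratings select the best item in a Markov model, under a separation condition. Both results concern the top item, under noise models different from ours.

Our two tools are classical. The swap inequality is the property studied by Hollander et al. (1977) as being *decreasing in transposition*. For distances on rankings, it appears as the *transposition property* in Critchlow et al. (1991) and as the *swap-increasing* property in Caragiannis et al. (2016), who also use it to study recovery of a true ranking. Showing that the truth uniquely optimizes an expected objective and then averaging is the scheme of Wald (1949). What we add is the template description of the noise, which lets a single relabeling connect the two tools. We are not aware of an earlier proof of this theorem along these lines. A natural next step is to treat templates that are only approximately uniform.

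## 5 Conclusions

Relabeling leaves the distribution of a uniform template unchanged, and sorting its blanks minimizes inversions. These two facts make the true ranking the unique minimizer of the expected Kendall tau distance, and the consistency of PSC follows by averaging.

## Limitations

The original hypotheses are stated in words. Definition 2.1 is our formalization of them, and Section 3.1 discusses other readings. Like the original propositions, our main result is asymptotic; the finite-sample bound in Appendix B.2 uses the longer pairwise argument. Finally, a real LLM may make errors that depend on the content of an item, and these need not obey the noise model.

## A Proofs of Propositions

The only outside result we use is the strong law of large numbers: averages of bounded i.i.d. random variables converge almost surely to their mean.

**Proposition A.1 (2.1).** *Let $T$ be uniform and informative, and let $w_1,w_2,\dots$ be i.i.d. copies of $w=\operatorname{fill}(T)$. Almost surely, $\sigma$ is the unique Kemeny–Young ranking for all large $m$.*

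*Proof.* Among the fillings of a template, the increasing one is the only one with the fewest inversions. Indeed, in any other filling two blanks hold items $x>y$ with $x$ on the left, and swapping them lowers the count: their own inversion disappears, each entry $z$ located between them contributes

$$\mathbb I(y>z)+\mathbb I(z>x)\ \le\ \mathbb I(x>z)+\mathbb I(z>y),$$

and all other pairs keep their order.

Fix $\rho\ne\sigma$. Since $\rho w$ is a filling of $\rho T$, we have $\operatorname{inv}(\rho w)\ge\operatorname{inv}(\operatorname{fill}(\rho T))$. Choose $a<b$ with $\rho(a)>\rho(b)$. The inequality is strict when both $a$ and $b$ are missing from $T$, because $\rho w$ is then not the increasing filling. This event has positive probability for some pair, as $T$ is informative, and hence for every pair, as $T$ is uniform. Because $\rho T$ is distributed as $T$,

$$\mathbb E\operatorname{inv}(\rho w)>\mathbb E\operatorname{inv}(\operatorname{fill}(\rho T))=\mathbb E\operatorname{inv}(\operatorname{fill}(T))=\mathbb E\operatorname{inv}(\sigma w).$$

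Almost surely, each of the finitely many averages in (1) converges to its expectation, so the one for $\sigma$ is eventually smaller than all the others. ∎

**Proposition A.2 (2.2).** *Under hypothesis (a) or (b), almost surely, PSC returns $\sigma$ for all large $m$.*

*Proof.* The outputs are i.i.d. copies of $\operatorname{fill}(T_\pi)$ with $\pi$ uniformly random, and $T_\pi$ is informative in both cases. It is also uniform. In case (a), its distribution is an average of distributions that relabeling preserves. In case (b), $\rho T_\pi=(\rho\pi)Q$, and $(\rho\pi,Q)$ is distributed as $(\pi,Q)$. Now apply Proposition A.1. ∎

## B Supplementary Results

Neither result below is needed for Appendix A.

### B.1 Concordant Items at Their Exact Ranks

**Proposition B.1.** *Let $S$ be a random nonempty set of items, with sets of equal size equally likely. Given $S$, let $w$ put each item of $S$ at its true position and arrange the others uniformly in the remaining positions. Then the conclusion of Proposition 2.1 holds for i.i.d. copies of $w$.*

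*Proof.* Fix $a<b$. Let $M(S)$ be the probability, given $S$, that $a$ precedes $b$, minus the probability that $b$ precedes $a$. It is 1 if $S$ contains both items and 0 if $S$ contains neither.

The other sets come in equally likely couples $C\cup\{a\}$ and $C\cup\{b\}$, with $a,b\notin C$. Let $R$ be the complement of $C\cup\{a,b\}$. For the first set, the position of $b$ is uniform on $R\cup\{b\}$. For the second, the position of $a$ is uniform on $R\cup\{a\}$. Hence

$$M(C\cup\{a\})+M(C\cup\{b\})=\frac{2+\sum_{x\in R}\big(\operatorname{sgn}(x-a)+\operatorname{sgn}(b-x)\big)}{|R|+1}>0,$$

since no $x$ is both below $a$ and above $b$. As $\mathbb P(a\in S)>0$, we get $\mathbb E M(S)>0$.

For $\rho\neq\sigma$, the difference $\mathbb E\operatorname{inv}(\rho w)-\mathbb E\operatorname{inv}(w)$ is the sum of these positive numbers over the pairs that $\rho$ reverses. The law of large numbers finishes the proof as before. ∎

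### B.2 A Finite-Sample Bound

The proof of Tang et al. gives an error bound $\binom n2e^{-2m\delta^2}$ for an unspecified $\delta>0$. Relabeling by a transposition supplies the pairwise step of that proof, with an explicit $\delta$.

**Proposition B.2.** *In Proposition 2.1, let $q>0$ be the probability that two given items are both missing from $T$. Then $\mathbb P(\bar\sigma_m\ne\sigma)\le\binom n2e^{-mq^2/2}$.*

*Proof.* Fix $a<b$, let $\tau$ exchange them, and call a list *correct* if $a$ precedes $b$. The lists $w=\operatorname{fill}(T)$ and $w'=\operatorname{fill}(\tau T)$ have the same distribution. There are three cases.

- If both items are missing from $T$, both lists are correct.
- If both are visible, exactly one list is correct.
- Otherwise, exchanging the roles of $T$ and $\tau T$ if needed, $a$ is missing from $T$ and $b$ is at some position $p$. Then $w'$ has $a$ at position $p$. Since $b>a$, the blank that $b$ takes in $w'$ is at or to the right of the blank that $a$ takes in $w$. So if $w$ is incorrect, $w'$ is correct.

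Thus $w$ is correct with probability at least $(1+q)/2$.

The rest follows Tang et al. By Hoeffding (1963), an average of $m$ independent $[0,1]$-valued variables falls at least $\delta$ below its mean with probability at most $e^{-2m\delta^2}$. Take $\delta=q/2$ and sum over pairs. Outside an event of probability at most $\binom n2e^{-mq^2/2}$, a strict majority of the outputs orders each pair correctly. The objective (1) is a sum over pairs, and the true order then strictly minimizes each term, so $\bar\sigma_m=\sigma$. ∎
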